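# The Optimal AoI-Delay Tradeoff in Mobile Edge Caching with Large Catalogs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station that refreshes and delivers cached content over one channel must trade the age of information (AoI) of delivered content against request delay. This work characterizes the tradeoff over all causal policies, for Poisson requests and exponential transmission times. An explicit convex region contains every achievable AoI-delay pair. A window-and-batch scheme attains this region up to an explicit additive error, for every popularity profile and every stable load. For $C$ items with Zipf exponent below one, at a fixed load too high to refresh before every delivery, the optimal weighted cost is $\Theta(C)$ and the error is $O(\sqrt{C\log C})$. For equally popular items at such a load, the second-order term has three regimes, which cover all but finitely many weights. It is at most polylogarithmic, of order $C^{1/3}$ up to logarithms, or of order $\sqrt C$. In the last regime its exact constant is obtained under a root condition that holds for all batch sizes up to five.

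**Index Terms:** mobile edge caching, age of information, delay, request batching, achievable region

## I. Introduction

A base station (BS) that caches dynamic content uses its channel both to fetch new versions and to serve users. More fetching lowers the AoI of what users receive, and leaves less time for their requests. Zhang et al. [1] formulated this conflict and gave an approximate analysis of one scheme. In it, requests are served first-in-first-out (FIFO), and an item is refreshed before delivery if its age exceeds a refreshing window.

This leaves open which AoI-delay pairs are possible at all, and whether refreshing windows suffice to reach them. The question is difficult for three reasons. The state contains an age and a queue for every item. The order of service changes the version that each user receives. Finally, a good policy keeps the channel almost always busy, so the system operates in heavy traffic.

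This work answers the question for large catalogs in the model of [1]. The main contributions are as follows.

- **The region.** For arbitrary popularity, the achievable region lies between an explicit convex set and a translate of it (Theorems 1 and 2). At fixed load the translation is $O(\sqrt{C\log C})$. The scheme that attains it needs a window and a batch size for each item.
- **The limit of windows.** Suppose that items are equally popular and the load is too high to refresh before every delivery. The scheme of [1] then has AoI $\Omega(C)$ whatever delay is allowed. Batching reaches AoI $O(\sqrt{C\log C})$ with delay $O(C)$ (Corollary 2).
- **The second-order term.** In the same setting, the distance between the true optimum and the explicit region has three regimes (Theorem 3). A fixed batch size of two or more creates an unstable mode that no adjustment of windows can control. Stabilizing it costs $\Theta(\sqrt C)$, with an explicit constant for batch sizes up to five. The general error bound is therefore sharp in $C$ up to its logarithm.

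Section II reviews related work and Section III gives the model. Section IV derives the region, and Section V the second-order term. Section VI gives an example and Section VII concludes.

## II. Literature Review

Most work on freshness and request delay evaluates particular schemes. These include refreshing windows [1], bandwidth splitting and random refreshing [2], and threshold scheduling of updates and queries [3]. Li et al. [4] study a slotted model, bound its set of stabilizable arrival rates, and obtain an $O(1/V)$ versus $O(V)$ tradeoff for a drift-plus-penalty algorithm. Talak and Modiano [5] consider a different tradeoff, between age and the delay of the updates themselves.

A second line of work omits contention between refreshes and deliveries. Yates et al. [6] obtain square-root update rates, and Abolhassani et al. [7] optimize caching with fetching costs. The closest result is that of Koley and Singh [8]. For one item with instantaneous transmissions and a given price per fetch, they show that it is optimal to serve from the cache up to an age threshold and then collect a batch. The per-item rule used below is theirs, and Lemma 1 with $e=0$ verifies its optimality. Here the price arises from a shared channel, whose congestion must be controlled.

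Several methods are also borrowed. The relaxation follows Whittle [9]. Instability in restless bandits goes back to Weber and Weiss [10], and Hong et al. [11] prove a square-root relaxation gap for a class of locally unstable bandits with a hard budget. The exponent $1/3$ comes from the mechanism of Berry and Gallager [12]. Lemma 2 is a smooth-fit construction from singular control [13], and Theorem 2 uses Kingman's quadratic argument [14].

In summary, the results that appear to be new are matching bounds over all policies for the shared channel, and the second-order analysis of that system.

## III. System Model

### A. Traffic and Transmission Model

Time is measured in mean interarrival times. Requests for item $c\in\{1,\dots,C\}$ form independent Poisson processes of rates $q_c>0$, with $\sum_c q_c=1$.

The channel carries one nonpreemptive transmission at a time. Durations are independent, exponential and unknown in advance. A refresh has mean $r$ and installs a version generated when the refresh starts. A delivery has mean $d<1$ and serves one request. Its AoI is the age of the delivered version on completion. Put
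$$b=\frac{1-d}{r},\qquad S=\sum_c\sqrt{q_c}\in[1,\sqrt C].$$
Thus $b$ is the largest sustainable refresh rate. If $b<1$, the BS cannot refresh before every delivery.

### B. Service Model

The system starts empty, with fresh copies. A policy is any causal, possibly randomized rule for refreshing, delivering or idling. Let $N(t)$ be the number of requests present. The average AoI and delay are
$$A=\limsup_{T\to\infty}\frac1T\,\mathbb E\!\!\sum_{\text{deliveries begun by }T}\!\!\text{AoI},\qquad D=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb EN(t)\,dt .$$
The achievable region $\mathcal A$ is the closure of the set of pairs that are coordinatewise at least the $(A,D)$ of some policy. It is convex, since a policy can toss a coin at time zero. For $\beta>0$, let $J^*(\beta)=\inf(A+\beta D)$.

We write $\langle\cdot\rangle$ for an expected long-run time average, or for the long-run rate of an accumulated quantity, along a subsequence of horizons where needed. Let $F(t)$ count refresh starts and let $I_0(t)$ be the idle time. Work conservation gives
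$$rF(t)=(1-d)t-I_0(t)+d\,[N(t)-N(0)]+M_0(t)+O(1),\tag{1}$$
where $M_0$ is a martingale with bounded jumps and bounded jump rate. If $D<\infty$, then $\mathbb EN(T)=o(T)$, because $N$ falls at mean rate at most $1/d$. Hence $\langle F\rangle=b-\langle I_0\rangle/r$.

## IV. AoI-Delay Region Analysis

### A. The Window-and-Batch Scheme

Give item $c$ parameters $x_c\ge0$ and $y_c\ge1$, and set $n_c=x_c+y_c$. Each item runs in cycles.

1. It draws a batch size from $\{\lfloor y_c\rfloor,\lceil y_c\rceil\}$ with mean $y_c$.
2. During a window of length $W_c=x_c/q_c$, its requests join a common FIFO transmit queue on arrival.
3. Later requests are held. When the batch is full, a refresh and then the batch join the transmit queue, and a new cycle starts.

Let $\psi$ interpolate $k(k-1)/2$ linearly between integers. Let $\mathcal R$ be the set of pairs satisfying, for some parameters,
$$A\ge\sum_c\frac{x_c^2}{2n_c},\qquad D\ge\sum_c\frac{\psi(y_c)}{n_c},\qquad \sum_c\frac{q_c}{n_c}\le b.\tag{2}$$
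By the renewal-reward theorem, these sums are the AoI, delay and refresh rate of the scheme if time in the transmit queue is ignored. They are convex in the variables $(1/n_c,x_c/n_c)$, and bounded $(A,D)$ forces bounded parameters. Hence $\mathcal R$ is closed and convex.

Let $L(\beta)=\min_{\mathcal R}(A+\beta D)$. Define $g(p)\ge0$ by
$$p=\frac{g^2}{2}+\sum_{j\ge0}(g-\beta j)^+=\max_{x\ge0,\,y\ge1}\Big\{g(x+y)-\frac{x^2}2-\beta\psi(y)\Big\}.\tag{3}$$
The second equality holds because $\psi$ has slope $j$ on $[j,j+1]$. Thus $g(p)$ is the minimum of $(x^2/2+\beta\psi(y)+p)/(x+y)$. Lagrange duality gives
$$L(\beta)=\max_{\eta\ge0}\Big\{\sum_c g(\eta q_c)-\eta b\Big\}.\tag{4}$$
For a maximizing $\eta$, the optimal parameters satisfy
$$x_c=g(\eta q_c),\qquad \beta(\lceil y_c\rceil-1)\le x_c\le\beta\lfloor y_c\rfloor,\tag{5}$$
and the rate constraint is tight if $\eta>0$.

### B. Outer Bound

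The function $e$ in the next lemma is needed only in Section V.

**Lemma 1.** Fix $g\ge0$ and put $G(k)=\sum_{0\le j<k}(g-\beta j)^+$. Let $e$ be bounded and nondecreasing, with $e(0)=e(1)=0$ and $G+e$ concave. Put $e'(k)=e(k+1)-e(k)$ and
$$H(a,k)=\min\Big\{ka-e(k)-\tfrac12[(g-a)^+]^2,\ G(k)\Big\}.$$
For $a\ge0$ and integers $k\ge0$, with $\partial_a$ the right derivative,
$$\partial_aH(a,k)+H(a,k+1)-H(a,k)\ge(g-\beta k)^+,\tag{6}$$
$$H(a,k+1)-H(a,k)\le a-e'(k).\tag{7}$$

*Proof.* Suppose that $k\ge1$ and the second branch attains the minimum at $k$. Then $ka\ge G(k)+e(k)$, and concavity gives $a\ge(g-\beta k)^++e'(k)$. So the second branch also attains the minimum at $k+1$, and (7) holds. If the first branch attains the minimum at $k$, then (7) is immediate.

If the second branch attains the minimum at $k+1$, then (6) follows from $\partial_aH\ge0$ and $H(a,k)\le G(k)$. Otherwise the first branch applies at both $k$ and $k+1$. The left side of (6) is then $k+(g-a)^++a-e'(k)\ge g-e'(k)$. This is at least $(g-\beta k)^+$, because every increment of $G+e$ is at most the first one, which is $g$. ∎

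**Theorem 1.** For every popularity profile and every $d<1$, $\mathcal A\subseteq\mathcal R$.

*Proof.* Take a policy with finite $A$ and $D$. Call a request *held* until either a refresh of its item or its own delivery starts, and *released* afterwards. The second case is a *single release*. Let $k_c$ count the held requests of item $c$, and let $N_{\rm rel}$ count all released requests present. Let $a_c/q_c$ be the time since the latest refresh of $c$ started. A singly released request has AoI at least $a_c/q_c$.

Take $\eta$ from (4), and let $H_c$ be given by Lemma 1 with $g_c=g(\eta q_c)$. Charge $a_c/q_c$ per single release, $\eta$ per refresh, and $\beta$ per held request per unit time. Add the increments of the bounded process $\sum_cH_c(a_c,k_c)/q_c$, with arrivals replaced by their compensators. The total is $\sum_cg_c$ per unit time plus the following *slacks*.

| Event at item $c$ | Slack |
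|---|---|
| unit time with $k$ held | at least $(\beta k-g_c)^+$, by (6) |
| single release from $k+1$ to $k$ | $[a+H_c(a,k)-H_c(a,k+1)]/q_c\ge e'(k)/q_c$, by (7) |
| refresh with $k$ held | $[G_c(\infty)-H_c(a,k)]/q_c\ge[G_c(\infty)-G_c(k)]/q_c$, by (3) |

Averaging and using (1) gives
$$A+\beta D-L(\beta)\ \ge\ \langle\text{slack}\rangle+\beta\langle N_{\rm rel}\rangle+\frac\eta r\langle I_0\rangle\ \ge0.\tag{8}$$
This holds for every $\beta>0$. Since $\mathcal R$ is closed, convex and upward closed, $(A,D)\in\mathcal R$. ∎

### C. Inner Bound

**Theorem 2.** For every popularity profile and every $d<1$,
$$\mathcal R+(\Delta,\Delta)\subseteq\mathcal A,\qquad \Delta=\frac{(d+r)^2S}{d(1-d)}\Big(6+2\sqrt{\ln\tfrac{2S}{1-d}}\Big).$$
For each $\beta>0$, a window-and-batch scheme has $A+\beta D\le L(\beta)+(1+\beta)\Delta$.

*Proof.* By convexity it suffices to prove the second statement. Use the optimal parameters and multiplier $\eta$ for the reduced budget $b'=b(1-\frac1{2S})\ge b/2$.

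By (5), $x_c\le\beta n_c/(1+\beta)$. By (3), $\eta q_c\le x_cn_c\le\beta n_c^2/(1+\beta)$. Substitution into $b'=\sum_cq_c/n_c$, which holds when $\eta>0$, yields
$$\eta\le\frac{\beta S^2}{(1+\beta)b'^2}.\tag{9}$$
By (4), reducing the budget raises $L$ by at most $\eta(b-b')\le(1+\beta)S/(2b)$.

Equations (3) and (5) also give $2\eta q_c\ge x_c^2+\beta(\lceil y_c\rceil-1)^2$. By Cauchy-Schwarz and (9),
$$\sum_c(x_c+\lceil y_c\rceil-1)^2\le2\eta(1+1/\beta)\le2S^2/b'^2.\tag{10}$$

Start the cycles in steady state, using dummy requests. Let $V$ be $d$ times the number of requests plus $r$ times the number of refreshes in the transmit queue. Each request follows the relevant refresh in FIFO order. Its AoI and delay therefore exceed the values counted in (2) by at most its time in that queue. The mean of this time is at most $\langle V\rangle/d$.

Let $m_c/q_c$ be the conditional mean remaining length of the current cycle of item $c$. With $k_c$ the number of requests that the scheme is holding, put
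$$u_c=dk_c-rm_c/n_c,\qquad u=\sum_c(u_c-\mathbb Eu_c),\qquad Z=V+u.$$
The process $m_c$ falls at mean rate $q_c$ and rises by $n_c$ on average when a cycle starts. Hence
$$dZ=(\mathbf 1_{\rm idle}-\epsilon)\,dt+dM,\qquad \epsilon=1-d-r\sum_c\frac{q_c}{n_c}\ge\frac{1-d}{2S},$$
where $M$ is a martingale. An arrival changes $Z$ by at most $d+2r$. The mean variation rate of $M$ is thus at most $(d+2r)^2+d^2+r^2\le5(d+r)^2$.

Apply Dynkin's formula to $Z^2$, noting that $u$ is bounded and $Z=u$ during idleness. This gives $\mathbb EZ(T)^2=O(T)$, hence $\langle\mathbf 1_{\rm idle}\rangle=\epsilon$, and
$$\epsilon\langle V\rangle\le\tfrac52(d+r)^2+\langle u\mathbf 1_{\rm idle}\rangle.\tag{11}$$

The $u_c$ are independent, with ranges of length at most $(d+r)(x_c+\lceil y_c\rceil-1)$. Hoeffding's lemma and (10) give $\ln\mathbb Ee^{tu}\le t^2(d+r)^2S^2/(4b'^2)$. Apply Jensen's inequality conditionally on idleness and optimize $t$. The result is
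$$\langle u\mathbf 1_{\rm idle}\rangle\le\epsilon\,(d+r)(S/b')\sqrt{\ln(1/\epsilon)}.$$
Inserting this in (11) gives $\langle V\rangle/d+S/(2b)\le\Delta$. ∎

Consider Zipf popularity with exponent $0\le\nu<1$, and fix $d,r,\beta$ with $b<1$. Setting $\eta=tC$ in (4) gives
$$\liminf_{C\to\infty} L/C\ge\int_0^1g\big(t(1-\nu)z^{-\nu}\big)\,dz-tb.$$
This is positive for small $t$, since $g(p)\le p$ and $g'(0)=1$. Also $L\le C/(2b)$ by Corollary 1 below. Hence $L=\Theta(C)$ and $J^*=L+O(\sqrt{C\log C})$.

Since $g$ is concave, $W_c=g(\eta q_c)/q_c$ decreases with popularity, as [1] recommends. By (5), batch sizes increase with popularity. Items with $y_c=1$ have $W_c=(\sqrt{1+2\eta q_c}-1)/q_c$.

### D. Tradeoff Laws

**Corollary 1.** Let $K=S^2/(2b)$. Every achievable pair satisfies $\sqrt A+\sqrt{D+C/2}\ge\sqrt K$. If $\sqrt A+\sqrt D\ge\sqrt K$, then $(A,D)\in\mathcal R$, and so $(A+\Delta,D+\Delta)\in\mathcal A$.

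*Proof.* We have $(y^2-y)/2\le\psi(y)\le y^2/2$. The Minkowski and Cauchy-Schwarz inequalities give
$$\sqrt{\sum_c\frac{x_c^2}{2n_c}}+\sqrt{\sum_c\frac{y_c^2}{2n_c}}\ \ge\ \sqrt{\sum_c\frac{n_c}2}\ \ge\ \sqrt K,$$
which proves the first claim. For $t\in[0,1]$, take $x_c=tS\sqrt{q_c}/b$ and $y_c=\max\{1,(1-t)S\sqrt{q_c}/b\}$. These parameters place $(t^2K,(1-t)^2K)$ in $\mathcal R$. ∎

Whenever $C+\Delta=o(K)$, the optimal tradeoff is therefore asymptotically $\sqrt A+\sqrt D=\sqrt K$. This is the form of the lot-sizing tradeoff with backorders [15].

For $q_c=1/C$ and $n=1/b>1$, symmetry and convexity show that the Pareto boundary of $\mathcal R$ is
$$A=\frac{C(n-y)^2}{2n},\qquad D=\frac{C\psi(y)}n,\qquad1\le y\le n.\tag{12}$$

**Corollary 2.** Let $q_c=1/C$ and $b<1$. For any windows that give finite delay, the scheme of [1] has $A\ge d(1-b)^2C/2-d\sqrt C$. In contrast, $(\Delta,\ C\psi(n)/n+\Delta)\in\mathcal A$.

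*Proof.* Under that scheme, the item requested at a service start is uniform and independent of the current ages. Let $m$ be the number of items inside their windows at that moment. The refresh rate is at most $b$, so $m$ averages at least $(1-b)C$.

Every refresh is followed by a delivery. The $j$th smallest age is therefore at least the sum of the last $j$ delivery times, which differs from $jd$ by at most $d\sqrt C$ in mean. The mean AoI is thus at least $d\,\mathbb Em^2/(2C)-d\sqrt C$, and Jensen's inequality gives the first claim. The second is Theorem 2 at $y=n$. ∎

## V. Second-Order Analysis for Uniform Popularity

### A. Three Regimes

In this section $q_c=1/C$, the numbers $d,r,\beta$ are fixed, $n=1/b>1$, and $C\to\infty$. The notation $\tilde O$ hides powers of $\log C$. All items share the optimal pair $(x,y)=(g,y)$, where $g+y=n$, and $L=C(g^2/2+\beta\psi(y))/n$. Let $Q=\lfloor y\rfloor$. By (5), all but finitely many $\beta$ fall into one of three regimes:

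- **Mixed:** $Q<y<Q+1$ and $g=\beta Q$.
- **Window:** $y=1$ and $g<\beta$.
- **Batch:** $y=Q\ge2$ and $\beta(Q-1)<g<\beta Q$.

In the batch regime, let $s$ be the unique positive root of
$$P(z)=\frac{(1+z)^Q-1-Qz}{z}-\frac rd.$$
The *root condition* is that all other roots have negative real part. Put $\omega_j=d[(1+s)^j-1]$ and
$$c_+=\frac{g-\beta(Q-1)}{\omega_{Q-1}},\qquad c_-=\frac{\beta Q-g}{\omega_Q},$$
$$\sigma^2=2d^2+r(1-d)+\frac{d^2}n\sum_{k=1}^{Q-1}\big[(1+s)^{2k}-1\big].$$
The function $\Xi(z)=e^{z^2}/z-2\int_0^ze^{t^2}dt$ has derivative $-e^{z^2}/z^2$, so it decreases from $+\infty$ to $-\infty$ on $(0,\infty)$. Define $\theta>0$ and $\kappa$ by
$$\Xi(\theta/c_+)+\Xi(\theta/c_-)=0,\qquad\kappa=\theta\sigma\sqrt s.\tag{13}$$

**Theorem 3.** Under the assumptions of this section:

1. In the mixed regime, $0\le J^*-L=\tilde O(1)$.
2. In the window regime, $J^*-L$ is $\Omega(C^{1/3})$ and $\tilde O(C^{1/3})$.
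3. In the batch regime, $J^*-L=\Theta(\sqrt C)$. Under the root condition, which always holds for $Q\le5$,
$$J^*=L+\kappa\sqrt C+o(\sqrt C).$$

The proof occupies the next three subsections.

### B. The Unstable Mode

Consider the batch regime. The roots of $P$ are simple. Indeed, with $m=Q+r/d$, a multiple root of $(1+z)^Q-1-mz$ must equal $(m-Q)/(m(Q-1))>0$, where $P'>0$.

For $Q\le4$, the quotient $P(z)/(z-s)$ has degree at most two and positive coefficients. For $Q=5$ it is
$$z^3+(5+s)z^2+(10+5s+s^2)z+(10+10s+5s^2+s^3),$$
which passes the Routh-Hurwitz test. Hence the root condition holds for $Q\le5$.

Call an item *due* if it holds at least $Q$ requests. Let $N_k$ count the other items holding $k$ requests. Define the backlog
$$B=dN_{\rm rel}+r\mathbf 1_{\rm refreshing}+\sum_{c\text{ due}}(r+dk_c).$$
For a root $z$ of $P$, put $U_z(k)=d\sum_{0\le j<k}(1+z)^j$. Then $U_z(Q)=r+Qd$ and $\sum_{k<Q}U_z(k)=r/z$. Define
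$$Y_z=B+\sum_{k=1}^{Q-1}U_z(k)\,(N_k-C/n).\tag{14}$$
Since $U_z(k)$ has degree $k-1$ in $z$ and the roots are distinct, the $N_k-C/n$ are fixed linear combinations of the $Y_z-B$.

An arrival raises $Y_z$ by $d+zU_z(k)$ at an item holding $k<Q$ requests, and by $d$ at a due item. The total arrival drift is thus $1+(z/C)(Y_z-B)$. Transmission lowers $Y_z$ at mean rate one.

Write $Y=Y_s$. A refresh with $k<Q$ held requests raises $Y$ by $\sum_{j=k}^{Q-1}\omega_j$. A single release from $k+1$ to $k<Q$ lowers it by $\omega_k$. Other refreshes and releases leave it unchanged. Under any policy, therefore,
$$dY=\frac sC\,Y\,dt+dM+dI^+-dI^-.\tag{15}$$
Here $M$ is a martingale, $I^+$ collects idle time and the upward jumps at refreshes, and $I^-$ collects $(s/C)\int B\,dt$ and the downward jumps at releases. Every other $Y_z$ satisfies the same equation with $z$ for $s$, and with a control term of variation $O(dI^++dI^-)$.

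Since $\omega_0=0$, the choice between serving and holding a lone request does not affect $Y$. Windows therefore cannot counter the growth in (15). The cause is a positive feedback. More partial batches produce more refreshes, which leave less time for cache hits and force more requests to be held.

Put $\xi=Y/\sqrt C$, and let $v$ be the predictable variation rate of $M$.

**Lemma 2.** For any $\sigma>0$, with $\kappa=\theta\sigma\sqrt s$, put $\xi_+=\kappa/(sc_-)$ and $\xi_-=-\kappa/(sc_+)$. There is a nondecreasing $w$ with Lipschitz derivative, equal to $-c_+$ below $\xi_-$ and to $c_-$ above $\xi_+$, such that
$$\tfrac12\sigma^2w'+s\xi w=\kappa+s\chi,\qquad\chi(\xi)=c_-(\xi-\xi_+)^++c_+(\xi_--\xi)^+.$$

*Proof.* In the variable $z=\xi\sqrt s/\sigma$, the equation between the thresholds is $w_z+2zw=2\theta$. Start from $w=-c_+$ at $z=-\theta/c_+$. Integrating $(we^{z^2})_z=2\theta e^{z^2}$ and using (13) gives $w=c_-$ at $z=\theta/c_-$. Thus $w_z=0$ at both ends.

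At any zero of $w$ we have $w_z>0$, so $w$ changes sign once. Since $(w_ze^{z^2})_z=-2we^{z^2}$, the function $w_ze^{z^2}$ first rises and then falls, and so is nonnegative. Extend $w$ by constants. ∎

**Lemma 3.** If $\langle B\rangle+\sum_{k=1}^{Q-1}\langle|N_k-C/n|\rangle+C\langle I^++I^-\rangle=\tilde O(\sqrt C)$, then $\langle(v-\sigma^2)w'(\xi)\rangle\to0$.

*Proof.* We have
$$v=d^2+\frac{d^2}C\sum_{k=1}^{Q-1}\big[(1+s)^{2k}-1\big]N_k+d\,\mathbf 1_{\rm delivering}+r\,\mathbf 1_{\rm refreshing}.$$
Hence $v-\sigma^2=(d-r)(\mathbf 1_{\rm delivering}-d)+o(1)$ in mean.

Take a uniformly placed interval of length $C^{3/4}$. The process $N$ has drift $1-\mathbf 1_{\rm delivering}/d$ and is within $\tilde O(\sqrt C)$ of a constant in mean. So the integral of $\mathbf 1_{\rm delivering}-d$ over the interval has mean absolute value $\tilde O(\sqrt C)=o(C^{3/4})$. By (15), $\xi$ varies by $\tilde O(C^{-1/8})$ in mean over the interval. The claim follows because $w'$ is bounded and Lipschitz. ∎

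### C. Lower Bounds

Let $\Phi=A+\beta D-L$ be the excess cost of an arbitrary policy with finite cost.

**Batch regime.** Use Lemma 1 with $e'(k)=c_-\omega_k$ for $k<Q$ and $e'(k)=0$ otherwise. The function $G+e$ is concave because $c_-\omega_Q<\beta$. The terms of (8) are bounded below as follows.

- For $k\ge Q$ we have $\beta k-g\ge c_-s(r+dk)$, since $\omega_Q=s(r+Qd)$ and $c_-sd<\beta$. With the term $\beta N_{\rm rel}$, this contributes $c_-s(B-r)$ per unit time.
- A single release contributes $Cc_-$ times its downward jump.
- Since $g-\beta j\ge c_+\omega_j$ for $j<Q$, a refresh contributes $Cc_+$ times its upward jump.
- Summing the last inequality over $j$ gives $\eta/r\ge Cc_+$, which is the contribution of unit idle time.

Consequently,
$$\Phi\ge C\,(c_+\langle I^+\rangle+c_-\langle I^-\rangle)-O(1).\tag{16}$$
Let $f'=w$ and apply Dynkin's formula to $C^{3/2}f(\xi)$. The boundary term vanishes in the average because $\mathbb EN(T)=o(T)$. The Taylor remainders contribute $O(1)$. Since $-c_+\le w\le c_-$, (15) and (16) give
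$$\Phi\ge\sqrt C\,\big\langle s\xi w(\xi)+\tfrac12vw'(\xi)\big\rangle-O(1).\tag{17}$$
Always $v\ge d^2$. Lemma 2 with $d$ in place of $\sigma$ thus gives $\Phi=\Omega(\sqrt C)$ for every $Q\ge2$.

Now assume the root condition and, without loss, $\Phi=O(\sqrt C)$. By (16), $\langle I^\pm\rangle=O(C^{-1/2})$, and so $\langle B\rangle=O(\sqrt C)$. The function $\sqrt{C+|Y_z|^2}$ has gradient at most one and Hessian at most $C^{-1/2}$. Dynkin's formula for it gives
$$\frac{|\operatorname{Re}z|}C\Big\langle\frac{|Y_z|^2}{\sqrt{C+|Y_z|^2}}\Big\rangle=O(C^{-1/2}).$$
Thus $\langle|Y_z|\rangle=O(\sqrt C)$ for every root. By (14), Lemma 3 applies, and (17) yields $\Phi\ge(\kappa-o(1))\sqrt C$.

**Window regime.** Take $e=0$. By (8), $\Phi\ge\beta d$. Assume $\Phi\le C^{1/3}$ and put $\delta=\sqrt{\Phi/C}$. All estimates below hold in mean, for uniformly placed times and intervals.

Since $g<\beta$, (8) gives $\langle N\rangle=O(\Phi)$. Idleness, refreshes with no held request, and arrivals that find a held request of the same item all have rate $O(\delta^2)$. With exactly one held request, a refresh has slack at least $C(g-a)^+$, and a single release has slack at least $C(a-g)^+$. In particular, refreshes at $a<g-\delta/2$ have rate $O(\delta)$.

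By (1), an interval of length $t\le nC$ contains $t/n+O(\sqrt C)$ refreshes. So at most $Cg/n+O(\delta C)$ items have $a\le g+\delta$. After subtracting repeated refreshes, at least $Cg/n-O(\delta C)$ items have $a<g-\delta$. Hence $O(\delta C)$ items have $|a-g|\le\delta$, and $C/n+O(\delta C)$ have $a>g$.

Call a request *late* if it arrives when $a>g$. Call it *exceptional* if any of the following holds:

- it arrives when $|a-g|\le\delta$;
- it is held for longer than $\delta C/2$, or together with another request for its item;
- it is late and singly released, or it is not late and is released by a refresh.

The preceding bounds show that exceptional requests have rate $O(\delta)$. Apart from these requests and from refreshes with no held request, refreshes and late requests correspond one to one. On an interval of length $T$, their counts therefore differ by $O(\Phi+\delta T)$.

Substitute the count of late arrivals for $F$ in (1). Its compensator is $T/n+O(\delta T)$, so the linear terms cancel. What remains is a martingale increment of mean absolute value $O(\Phi+\delta T)$.

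This martingale jumps by at least $d$ at every arrival, and has bounded jumps and jump rate. For $T\ge1$, its second moment is at least $d^2T$ and its fourth moment is $O(T^2)$. Its mean absolute value is therefore $\Omega(\sqrt T)$. Taking $T$ to be a large constant times $\Phi^2$ gives $\delta\Phi=\Omega(1)$, that is, $\Phi=\Omega(C^{1/3})$.

### D. Upper Bounds

**The bound $O(\sqrt C)$.** Use the scheme of Section IV with $x=g+C^{-1/2}$ and the same $y$. The cost counted in (2) is $L+O(\sqrt C)$, and $\epsilon=\Theta(C^{-1/2})$.

The $u_c$ are independent, stationary and bounded. Their drifts are $O(1/C)$ with mean zero, and their variation rates are $O(1/C)$. By Doob's inequality, $\sup|u|$ over an interval of length $C$ has $L^2$ norm $O(\sqrt C)$.

Evaluate $Z$ at the last idle instant of the interval. This bounds the idle time by $\epsilon C+2\sup|u|$ plus the oscillation of the martingale part of $Z$, which is again $O(\sqrt C)$ in $L^2$. Cauchy-Schwarz gives $\langle u\mathbf 1_{\rm idle}\rangle=O(1)$, and (11) gives $\langle V\rangle=O(\sqrt C)$.

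**Feedback policies.** The sharper bounds use policies of a common form. Each item has a timer $Ca$, which is reset when its refresh starts. A request is a *hit*, and is released at once, if its item holds no request and the timer is inside the current window. Other requests are held until a refresh of their item starts. Released requests have priority over refreshes.

Repeat the accounting of Theorem 1 with the potential $G(k)-\frac12[(g-a)^+]^2$. If the channel never idles, the excess cost is at most $(1+\beta)\langle N_{\rm rel}\rangle$ plus the average of the following slacks:
$$\begin{array}{ll}(a-g)^+&\text{per unit time, if a request would be a hit},\\ (g-a)^++(\beta k-g)^+&\text{per unit time, otherwise},\\ C\big(G(\infty)-G(k)+\tfrac12[(g-a)^+]^2\big)&\text{per refresh}.\end{array}\tag{18}$$

The policies run in epochs. At the start of an epoch, the timer of item $c$ is set to $nc$, as if refreshes had occurred every $n$ time units. Dummy requests create the initial state specified below.

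Consider the compensated counts of the finitely many kinds of events used below. The epoch ends at time $C^3$, or earlier if one of them changes by more than $\log^2\!C\,\sqrt{1+t}$ over some interval of length $t$. We use Bernstein's inequality [16]: a martingale started at zero, with jumps at most $1$ and predictable variation at most $v_0$, exceeds $x$ in absolute value with probability at most $2e^{-x^2/(2v_0+2x)}$. With a union bound, it shows that an epoch lasts $C^3$ with probability tending to one.

When an epoch ends, the BS refreshes every item once and then delivers until it is empty. Only $O(C)$ requests are present, by the bounds below. This step and the mismatch between timers and true ages in the next epoch therefore cost $O(C^2)$ in expectation. The boundary terms in the accounting are also $O(C^2)$. These costs add $O(1/C)$ to the average, so $\langle\cdot\rangle$ may now denote the average over an epoch. The proof of Lemma 3 applies to that average as well.

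We repeatedly use the following pathwise estimate. Suppose that a process has bounded jumps, noise increments $O(\log^2\!C\,\sqrt{1+t})$, and drift at most $-\gamma$ above a level $x_0$, where $0<\gamma\le1$. If it starts at or below $x_0$, it stays below
$$x_0+O(\log^4\!C/\gamma).\tag{19}$$
To see this, look back to the last time it was at or below $x_0$ and maximize over the elapsed time.

**Window regime, and batch regime under the root condition.** Put $\delta=C^{-1/3}$ and $B_0=C^{1/3}\log^5C$. Due items are refreshed in the order in which they became due. The window is $(g+\delta)C$ or $(g-\delta)C$, chosen to steer $B$ to a target $B^*$.

- For $Q=1$, set $B^*=B_0$ and use the longer window when $B>B^*$.
- For $Q\ge2$, fix $\Gamma>s$, set $B^*=B_0+(\Gamma/s)\sqrt C\,(\xi-\xi_+)^+$, and use the longer window when $B<B^*$. In addition, at rate $\Gamma(\xi_--\xi)^+/(\omega_{Q-1}\sqrt C)$, *mark* an item counted in $N_{Q-1}$ as due. Each mark raises $Y$ by $\omega_{Q-1}$.

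Initially $\lceil B_0/d\rceil$ requests are released, and the oldest items hold requests so that $N_k=\lfloor C/n\rfloor$ for $1\le k<Q$.

Argue up to the first time at which $|B-B^*|>B_0/2$ or some $|N_k-C/n|>C^{0.6}$. Until then the channel is busy. The first three steps improve both bounds, so this time does not occur within the epoch.

*Step 1: the batch counts.* This step is needed only for $Q\ge2$. The drift of $\xi$ is
$$\frac1C\big[s\xi-\Gamma(\xi-\xi_+)^++\Gamma(\xi_--\xi)^++o(1)\big].\tag{20}$$
Since $\Gamma>s$, (19) gives $|Y|=\tilde O(\sqrt C)$, and hence $B=\tilde O(\sqrt C)$. Every other $Y_z$ has a stable linear drift and forcing $\tilde O(C^{-1/2})$. Variation of constants, with integration by parts in the noise term, gives $|Y_z|=\tilde O(\sqrt C)$. Therefore $N_k=C/n+\tilde O(\sqrt C)$ for $1\le k<Q$.

*Step 2: the hit rate.* By (1), an interval of length $t\le nC$ contains $t/n+\tilde O(\sqrt C)$ refreshes, counting those simulated by the initial timers. Items with $a<g-\delta$ hold nothing and are never refreshed, so they number $C(g-\delta)/n+\tilde O(\sqrt C)$.

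At most $O(\delta C)$ items have $|a-g|\le\delta$ at any time. Arrivals at such items number $\tilde O(C^{1/3})$ during a period of length $2\delta C$. Hence $C(g+\delta)/n+\tilde O(\sqrt C)$ items have $a\le g+\delta$ and hold nothing. The hit rate is therefore $h=(g\pm\delta)/n+o(\delta)$ under the two windows.

*Step 3: the backlog.* For $Q\ge2$, the drift of $B$ is
$$dh+(r+Qd)N_{Q-1}/C-1+o(\delta)=\pm d\delta/n+o(\delta).$$
For $Q=1$, it is $d+r(1-h)-1+o(\delta)=\mp r\delta/n+o(\delta)$. The target is constant or a Lipschitz function of $Y$, whose drift is $o(\delta)$. The argument for (19) gives $|B-B^*|=O(C^{1/3}\log^4C)$, as required.

*Step 4: the cost.* A due item waits for $O(B)$ refreshes, which takes time $\tilde O(\sqrt C)$. Arrivals at due items have rate $\tilde O(C^{-1/2})$. So at any time only $\tilde O(C^{1/4})$ held requests have arrived after their item became due. A refresh starts only when no released request is waiting, and $d<1$. Hence (19) gives $N_{\rm rel}=O(B_0)$. The terms of (18) involving $a$ contribute $O(\delta^2C)$.

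For $Q=1$, this proves $\Phi=\tilde O(C^{1/3})$. For $Q\ge2$, the remaining terms are at most $c_-sB$ per unit time and $Cc_+\omega_{Q-1}$ per mark. Thus
$$\Phi\le\Gamma\sqrt C\,\langle\chi(\xi)\rangle+\tilde O(C^{1/3}).$$
Apply Dynkin's formula to $f(\xi)$, using (20) and Lemmas 2 and 3. Marks add only $o(1)$ to $v$. We obtain $(\Gamma-s)\langle\chi\rangle=\kappa+o(1)$, and so
$$\limsup_{C\to\infty}\frac{J^*-L}{\sqrt C}\le\frac{\Gamma\kappa}{\Gamma-s}.$$
Letting $\Gamma\to\infty$ proves part 3.

**Mixed regime.** Use the fixed window $gC$. Here an item is due when it holds more than $Q$ requests, and $B$ is defined accordingly. Due items are refreshed first. When there is no released request and no due item, refresh an item holding exactly $Q$ requests. Since $g=\beta Q$, (18) gives $\Phi=O(1+\langle B\rangle)$, provided such an item is always available.

Initially, among the items outside the window, $\lfloor C/n\rfloor$ hold $k$ requests for each $0\le k<Q$. The rest of those items hold $Q$. Argue up to the first time at which $B>\sqrt C$ or no item holds $Q$ requests.

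For $j<Q$, let $X_j(t)$ count the items holding at most $j$ requests, and put
$$\pi_j(u)=\mathbb P\{\text{Poisson}((u-g)^+)\le j\}.$$
This function decreases from $1$ to $0$ and has integral $g+j+1$. No item is refreshed before it holds $Q$ requests. Setting $F(t)=t/n$ for $t<0$, we therefore have
$$X_j(t)=\int_{-\infty}^t\pi_j\Big(\frac{t-t'}C\Big)\,dF(t')+\text{error}.$$
Up to $O(1)$, the error is the terminal value of the martingale obtained by updating each item's conditional probability of being counted at time $t$. An arrival at time $t'$ changes it by at most $\mathbb P\{\text{Poisson}((t-t')/C)\le Q\}$, so its predictable variation is $O(C)$. End the epoch also if an error exceeds $\sqrt C\log^2C$ at an integer time. By Bernstein's inequality this has vanishing probability.

With $\tilde F(t)=F(t)-t/n$, integration by parts gives
$$X_j(t)=\frac{C(g+j+1)}n+\int_0^\infty\big[\tilde F(t)-\tilde F(t-uC)\big]\,|d\pi_j(u)|+\tilde O(\sqrt C).$$
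Also $N=QC-\sum_{j<Q}X_j+O(B)$. Insert both relations in (1), and put $\hat F=\tilde F-M_0/r$, with $M_0=0$ at negative times. Then
$$(r+dQ)\hat F(t)=d\sum_{j<Q}\int_0^\infty\hat F(t-uC)\,|d\pi_j(u)|+\tilde O(\sqrt C).$$
The weights on the right have total mass $dQ<r+dQ$, so $\sup|\hat F|=\tilde O(\sqrt C)$.

It follows that the hit rate is $g/n+o(1)$, and that $C(y-Q)/n+o(C)$ items hold exactly $Q$ requests. Whenever $B>0$, its drift is therefore
$$\frac{dg+(r+(Q+1)d)(y-Q)}n-1+o(1)=-\frac{(r+Qd)(Q+1-y)}n+o(1).$$
By (19), $B=\tilde O(1)$. Both provisional conditions thus persist throughout the epoch, and $\Phi=\tilde O(1)$. This completes the proof of Theorem 3. ∎

## VI. Numerical Example

Take uniform popularity with $d=1/2$ and $r=3/2$, so that $n=3$. Theorem 3 gives the following.

| Weight | Mean batch size $y$ | $J^*-L$ |
|---|---|---|
| $\beta>2$ | $1$ | $C^{1/3}$, up to logarithms |
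| $1<\beta<2$ | $3-\beta$ | at most polylogarithmic |
| $1/2<\beta<1$ | $2$ | $(\kappa+o(1))\sqrt C$ |
| $0<\beta<1/2$ | $3-2\beta$ | at most polylogarithmic |

At $\beta=3/4$ we have $s=3$, $c_+=1/6$, $c_-=1/15$ and $\sigma^2=5/2$. Then $\theta\approx0.091$, and $J^*=5C/12+(\kappa+o(1))\sqrt C$ with $\kappa\approx0.25$. The point $y=1$ of (12), which uses windows alone, costs $2C/3$, or 60% more.

## VII. Conclusions and Future Work

For a single channel with Poisson requests and exponential transmissions, the AoI-delay region equals the explicit set (2) up to the additive error $\Delta$. Refreshing windows describe its low-delay end, and the rest of its boundary is reached by holding requests in batches. For uniform popularity, the cost of congestion depends on whether the optimal batch size is fractional, one, or a larger integer.

The constants in $\Delta$ are not optimized, and the bounds are loose for small catalogs. It remains open to remove the logarithms, to find the $\sqrt C$ coefficient when the root condition fails, and to determine the second-order term for nonuniform popularity.

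## References

[1] S. Zhang, L. Wang, H. Luo, X. Ma, and S. Zhou, "AoI-delay tradeoff in mobile edge caching with freshness-aware content refreshing," *IEEE Trans. Wireless Commun.*, vol. 20, no. 8, 2021; arXiv:2002.05868.

[2] S. Zhang, J. Li, H. Luo, J. Gao, L. Zhao, and X. Shen, "Low-latency and fresh content provision in information-centric vehicular networks," arXiv:2005.04358.

[3] Z. Liu and B. Ji, "Towards the tradeoff between service performance and information freshness," arXiv:1901.00826.

[4] R. Li, C. Huang, X. Qin, and L. Yang, "AoI-delay tradeoff in mobile edge caching: A mixed-order drift-plus-penalty algorithm," arXiv:2304.08781.

[5] R. Talak and E. Modiano, "Age-delay tradeoffs in single server systems," arXiv:1901.04167.

[6] R. D. Yates, P. Ciblat, A. Yener, and M. Wigger, "Age-optimal constrained cache updating," in *Proc. IEEE ISIT*, 2017.

[7] B. Abolhassani, J. Tadrous, A. Eryilmaz, and E. Yeh, "Fresh caching of dynamic content over the wireless edge," *IEEE/ACM Trans. Netw.*, vol. 30, no. 5, 2022.

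[8] A. Koley and C. Singh, "Dynamic content caching with waiting costs via restless multi-armed bandits," arXiv:2410.18627.

[9] P. Whittle, "Restless bandits: Activity allocation in a changing world," *J. Appl. Probab.*, vol. 25A, 1988.

[10] R. R. Weber and G. Weiss, "On an index policy for restless bandits," *J. Appl. Probab.*, vol. 27, 1990.

[11] Y. Hong, Q. Xie, Y. Chen, and W. Wang, "Achieving exponential asymptotic optimality in average-reward restless bandits without global attractor assumption," arXiv:2405.17882.

[12] R. A. Berry and R. G. Gallager, "Communication over fading channels with delay constraints," *IEEE Trans. Inf. Theory*, vol. 48, no. 5, 2002.

[13] J. M. Harrison and M. I. Taksar, "Instantaneous control of Brownian motion," *Math. Oper. Res.*, vol. 8, 1983.

[14] J. F. C. Kingman, "Some inequalities for the queue GI/G/1," *Biometrika*, vol. 49, 1962.

[15] P. H. Zipkin, *Foundations of Inventory Management*. McGraw-Hill, 2000.

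[16] K. Dzhaparidze and J. H. van Zanten, "On Bernstein-type inequalities for martingales," *Stochastic Process. Appl.*, vol. 93, 2001.
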